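\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\mV{\mathcal{V}}
\def\mE{\mathcal{E}}
\def\mG{\mathcal{G}}
\def\mH{\mathcal{H}}
\def\mK{\mathcal{K}}
\def\mbR{\mathbb{R}}
\def\one{\mathbf{1}}
\def\geff{g_{\textup{eff}}}
\def\gi{\gamma^{\textup{i}}}

\begin{document}

\title{On the Number of Nodes Needed to Test Graph Laplacian Definiteness by Effective Conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Song, Hill and Liu proved that the Laplacian of a signed graph is positive semi-definite with a simple zero eigenvalue if and only if certain effective conductances between node sets are positive. Their criterion, like the later Kron reduction and multiport criteria, involves all $N$ endpoints of the negative edges at once. This paper shows that conductances involving at most $N-\gamma+2$ nodes suffice, where $\gamma$ is the domination number of the graph formed by the negative edges. For every such graph, $N-\gamma$ nodes do not suffice. When the negative edges form a forest, or any chordal graph, the exact number is $N-\gamma+1$. In particular, $r$ negative edges never require more than $r+1$ nodes, against up to $2r$ in the existing criteria. It is also shown that the $m$ negative eigenvalues of a Laplacian with a simple zero eigenvalue all survive in a Kron reduction onto at most $r+m$ nodes, which is again optimal. For power networks, the results trace angle instability to two small antagonistic groups of buses.
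\end{abstract}

\section{Introduction}
Effective resistance describes how a network responds at a few terminals when all other nodes are left open \cite{klein}. It is invariant under Kron reduction \cite{kron}, and so it is a natural tool for deducing global properties from terminal behavior. For a graph with both positive and negative weights, the central such property is that the Laplacian be positive semi-definite (PSD) with a simple zero eigenvalue. This property decides whether a consensus protocol converges and whether an equilibrium of a lossless power network is stable \cite{zelazo,song}.

When no cycle contains two negative edges, resistances between pairs of nodes settle the question \cite{zelazo,khong}. General signed graphs were first treated by matrix inequalities \cite{chen16,wei}. Song, Hill and Liu \cite{song} then defined the effective conductance between two node sets and obtained a scalar criterion: the endpoints of the negative edges are included one at a time, and each must have positive conductance to those before it. Chen \emph{et al.} \cite{chen21} characterized both definiteness and inertia by Kron reduction and by multiport conductance matrices, complementing the weight-independent inertia bounds of Bronski and DeVille \cite{bronski}. More recent work studies the pseudoinverses and the resistance geometry of signed Laplacians \cite{fontan,kajiura}.

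The general criteria of \cite{chen16,wei,song,chen21} all use the $N$ endpoints of the negative edges as terminals simultaneously. This appears unavoidable, since the positivity of all proper principal submatrices of a resistance matrix does not make the matrix positive definite. We show that the zero row sums and the sign pattern of a Laplacian do allow terminals to be left out, and we determine how many. There are three contributions.

1) Conductances involving at most $N-\gamma+2$ nodes decide definiteness, where $\gamma$ is the domination number of the negative subgraph (Theorem~\ref{thmmain}). The bound improves to $N-\gamma+1$ for chordal negative subgraphs. For every graph, one more node than the number of negative edges is enough. This strengthens Theorem~6 and Corollary~2 of \cite{song}.

2) For every negative subgraph, conductances involving at most $N-\gamma$ nodes cannot decide definiteness (Theorem~\ref{thmlower}). Thus the required number is known to within one in all cases, and exactly in the chordal case.

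3) In the generic case, a failure of definiteness is displayed by two small node sets that are positively coupled inside and negatively coupled across (Theorem~\ref{thmcamps}). The full count of negative eigenvalues can also be read from a small node set, whose size we bound sharply (Theorem~\ref{thminertia}).

Section~\ref{secback} fixes the notation and states the problem. Section~\ref{secdef} treats definiteness, and Section~\ref{secindef} treats indefinite Laplacians. Section~\ref{secpower} applies the results to power networks, and Section~\ref{secconc} concludes. The remaining proofs are collected in the Appendix.

\section{Background and problem setup}\label{secback}
\subsection{Preliminaries and notations}
Throughout, $\mG$ is a connected simple undirected graph with node set $\mV$, $n=|\mV|$, edge set $\mE$ and nonzero real weights $w_{ij}$. At least one weight is negative. The Laplacian $L$ is the symmetric matrix of the energy
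\[
 Q(v)=v^\top Lv=\sum_{(i,j)\in\mE}w_{ij}(v_i-v_j)^2 .
\]
Hence $L\one=0$, and an off-diagonal entry of $L$ is positive exactly on a negative edge. We call $L$ \emph{definite} if it is PSD with a simple zero eigenvalue, that is, if $Q(v)>0$ for all nonconstant $v$. A potential $v\in\mbR^n$ is \emph{harmonic} at node $i$ if $(Lv)_i=0$.

We write $e_i$ and $e_A$ for the indicator vectors of a node and of a set, and $L_{CC}$ for the principal submatrix on $C\subseteq\mV$. The empty matrix counts as positive definite. The numbers of positive, negative and zero eigenvalues are $i_+$, $i_-$ and $i_0$. If $C=\mV\setminus S$ and $L_{CC}$ is nonsingular, the Schur complement $L/L_{CC}$ is the Laplacian of a signed graph on $S$, the \emph{Kron reduction} onto $S$. The inertia formula for Schur complements \cite{zhang} reads
\begin{equation}\label{eqschur}
 i_*(L)=i_*(L_{CC})+i_*(L/L_{CC}),\quad *\in\{+,-,0\}.
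\end{equation}

Let $\mE_-$ be the set of negative edges, $\mV_-$ the set of their endpoints, $N=|\mV_-|$ and $\mV_+=\mV\setminus\mV_-$. The \emph{negative subgraph} is $\mH=(\mV_-,\mE_-)$. If it has $c$ components, its rank is $\rho=N-c\leq|\mE_-|$.

The following terms always refer to negative edges only. Two nodes are \emph{neighbors} if a negative edge joins them. A set is \emph{independent} if no two of its nodes are neighbors. A set $D$ \emph{dominates} a set $A$ if every node of $A$ belongs to $D$ or has a neighbor in $D$.

\begin{definition}[Domination Numbers \cite{abz}]
The domination number $\gamma$ of $\mH$ is the least size of a set dominating $\mV_-$. The independence domination number $\gi$ is the maximum, over independent sets $I\subseteq\mV_-$, of the least size of a set dominating $I$.
\end{definition}

Clearly $\gi\leq\gamma\leq N-1$. Taking one node from each component of $\mH$ shows that $\gi\geq c$. A graph is chordal if it has no induced cycle of length four or more, so every forest is chordal.

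\begin{lemma}[Aharoni, Berger and Ziv \cite{abz}]\label{lemchordal}
If $\mH$ is chordal, then $\gi=\gamma$.
\end{lemma}

\subsection{Effective conductance and the sequential criterion}
\begin{definition}[Effective Conductance \cite{song}]
Let $A,B\subset\mV$ be disjoint and nonempty, and let $C=\mV\setminus(A\cup B)$. If $L_{CC}$ is nonsingular, then
\[
 \geff(A,B)=e_A^\top(L/L_{CC})e_A .
\]
\end{definition}

Equivalently, $\geff(A,B)$ is the energy of the potential that equals one on $A$, vanishes on $B$ and is harmonic on $C$. We call $|A|+|B|$ the \emph{order} of this conductance. It is the number of nodes that must be held at prescribed potentials to measure it. The statement $\geff(A,B)>0$ includes the assertion that the conductance is defined. The following standing assumption of \cite{song}, which holds for generic weights, is used below only where it is explicitly mentioned.

\begin{assumption}\label{ass}
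$L_{CC}$ is nonsingular whenever $|C|\leq n-2$.
\end{assumption}

An ordering $i_1,\dots,i_t$ of a set $S$ is a \emph{sequential inclusion} of $S$ in the sense of \cite{song}. Its conductances are
\begin{equation}\label{eqchain}
 g_k=\geff(\{i_k\},\{i_1,\dots,i_{k-1}\}),\quad k=2,\dots,t.
\end{equation}
By \cite[Theorem 6]{song}, $L$ is definite if and only if some sequential inclusion of $\mV_-$ has all $g_k>0$. The last of these conductances has order $N$. It will be convenient to express this test in terms of potentials.

\begin{definition}[Passive Set]
A set $S\subseteq\mV$ with $|S|\geq2$ is passive if $Q(v)>0$ for every nonconstant $v$ that is harmonic outside $S$.
\end{definition}

Subsets of a passive set with at least two nodes are passive, and $L$ is definite exactly when $\mV$ is passive. The next lemma is Jacobi's diagonalization of a quadratic form, and its definiteness part is essentially in \cite{song}.

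\begin{lemma}\label{lempassive}
Let $|S|=t\geq2$ and $C=\mV\setminus S$. If the conductances \eqref{eqchain} are defined, then $L/L_{CC}$ is congruent to $\textup{diag}(0,g_2,\dots,g_t)$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $S$ is passive.
\item[(ii)] $\geff(A,B)>0$ for all disjoint nonempty $A,B\subset S$.
\item[(iii)] Some sequential inclusion of $S$ has all $g_k>0$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

Our problem is to find $\kappa(\mH)$, defined as the least integer $t$ with the following property: in every signed graph with negative subgraph $\mH$, the positivity of all conductances of order at most $t$ implies that $L$ is definite. The criterion of \cite{song} gives $\kappa(\mH)\leq N$.

\section{Testing graph Laplacian definiteness on fewer nodes}\label{secdef}
\subsection{Definiteness and domination}
The link between energy and domination comes from a linear program. If the active constraints miss a node and all its neighbors, then the potential of that node can be raised.

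\begin{lemma}\label{lemkey}
Let $U\subsetneq\mV$ be independent, and suppose that $L_{UU}$ is not positive definite. Let
\[
 U=A_0\subset A_1\subset\dots\subset A_t=\mV
\]
be a chain that adds one node at each step. Then there is a nonconstant $v$ with $Q(v)\leq0$ for which one of the following holds:
\begin{enumerate}
\item[(i)] $Lv=0$.
\item[(ii)] For some step $A_{j+1}=A_j\cup\{b\}$, the set $Z\cup\{b\}$ dominates $A_j$, where $Z=\{i\in A_j:(Lv)_i=0\}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
For $A\subseteq\mV$, let $\mK(A)$ be the compact polytope of vectors $v\geq0$ satisfying
\[
 \one^\top v=1,\quad v_i=0\ \ (i\notin A),\quad (Lv)_i\leq0\ \ (i\in A).
\]
If $A\neq\mV$, every $v\in\mK(A)$ is nonconstant and has $Q(v)=\sum_{i\in A}v_i(Lv)_i\leq0$.

The off-diagonal entries of $L_{UU}$ are nonpositive, so taking absolute values of a vector does not increase its Rayleigh quotient. The least eigenvalue of $L_{UU}$, which is nonpositive, therefore has a nonnegative eigenvector. Thus $\mK(U)\neq\emptyset$.

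Let $j\leq t-1$ be the largest index with $\mK(A_j)\neq\emptyset$. Write $A=A_j$ and $A_{j+1}=A\cup\{b\}$, and let $v$ minimize $(Lv)_b$ over $\mK(A)$.

If $(Lv)_b\leq0$, then $v\in\mK(A_{j+1})$, so $j=t-1$ by maximality. All entries of $Lv$ are then nonpositive. Since they sum to zero, (i) holds.

Now let $(Lv)_b>0$, and suppose that some $p\in A$ is not dominated by $Z\cup\{b\}$. Then $L_{ip}\leq0$ for all $i\in Z\cup\{b\}$. Put
\[
 v'=\frac{v+\varepsilon e_p}{1+\varepsilon}.
\]
We have $(Lv')_i\leq0$ for $i\in Z$. For small $\varepsilon>0$ the same holds for $i\in A\setminus Z$, where $(Lv)_i<0$. Hence $v'\in\mK(A)$. But
\[
 (Lv')_b\leq\frac{(Lv)_b}{1+\varepsilon}<(Lv)_b,
\]
contrary to the choice of $v$. So (ii) holds.
\end{IEEEproof}

We now state the main result. Define
\begin{equation}\label{eqs}
 s=\min\{N-\gamma+2,\ N-\gi+1\}.
\end{equation}
This number depends only on the locations of the negative edges. Since $c\leq\gi\leq\gamma\leq N-1$, it satisfies
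\begin{equation}\label{eqsrho}
 2\leq s\leq\rho+1\leq\min\{N,\ |\mE_-|+1\}.
\end{equation}

\begin{theorem}[Laplacian Definiteness \& Domination]\label{thmmain}
For every connected signed graph with at least one negative edge, the following are equivalent:
\begin{enumerate}
\item[(a)] $L$ is PSD with a simple zero eigenvalue.
\item[(b)] Every set of $s$ nodes of $\mV_-$ has a sequential inclusion with all $g_k>0$.
\item[(c)] $\geff(\{i\},B)>0$ for all $B\subset\mV_-$ with $1\leq|B|\leq s-1$ and all $i\in\mV_-\setminus B$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lempassive} with $S=\mV$ gives (a)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is immediate. For (b)$\Rightarrow$(a), suppose that $L$ is not definite. We will find a nonconstant $v$ with $Q(v)\leq0$ that is harmonic on a set $Z$ satisfying
\begin{equation}\label{eqgoal}
 \mV_+\subseteq Z,\qquad |Z\cap\mV_-|\geq\max\{\gamma-2,\ \gi-1\}.
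\end{equation}
Then $\mV\setminus Z$ is contained in a set of $s$ nodes of $\mV_-$. That set is not passive, so (b) fails by Lemma~\ref{lempassive}.

Choose an independent set $I\subseteq\mV_-$ that attains $\gi$. Extend it to a maximal independent subset $\{u_1,\dots,u_q\}$ of $\mV_-$, and put
\[
 U=\mV_+\cup\{u_1,\dots,u_q\}.
\]
The set $U$ is independent, so $U\neq\mV$. By maximality the $u_k$ dominate $\mV_-$, and hence $q\geq\gamma$.

\emph{Case 1: $L_{UU}\succ0$.} Take a nonconstant $x$ with $Q(x)\leq0$. Let $v$ agree with $x$ outside $U$ and be harmonic on $U$. Then
\[
 Q(x)=Q(v)+Q(x-v),
\]
where $Q(x-v)>0$ unless $x=v$. Thus $Q(v)\leq0$. If $v$ were constant, we would have $Q(x)=Q(x-v)>0$, so $v$ is nonconstant. Now $Z=U$ satisfies \eqref{eqgoal}.

\emph{Case 2: $L_{UU}$ is not positive definite.} For $i\notin U$, let $\ell(i)$ be the least $k$ such that $i$ is a neighbor of $u_k$. Add the nodes outside $U$ in order of nonincreasing $\ell$, and apply Lemma~\ref{lemkey} to this chain. If $Lv=0$, take $Z=\mV$. Otherwise $v$ is harmonic on a set $Z\subseteq A$ such that $Z\cup\{b\}$ dominates $A$, where $A\supseteq U$ is a member of the chain and $b\in\mV_-$ is the next node added.

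Let $k=\ell(b)$. By the chosen order, $A$ contains all nodes with $\ell>k$, while $A\cup\{b\}$ contains no node with $\ell<k$. Hence $u_1,\dots,u_{k-1}$ have no neighbors in $A\cup\{b\}$. The same is true of the nodes of $\mV_+$. All these nodes lie in $A$ and are dominated by $Z\cup\{b\}$, so
\begin{equation}\label{eqforced}
 \mV_+\cup\{u_1,\dots,u_{k-1}\}\subseteq Z.
\end{equation}

Put $Z_-=Z\cap\mV_-$. The set $Z_-\cup\{b\}$ dominates $A\cap\mV_-$, which contains $I$. Therefore $|Z_-|\geq\gi-1$. Every node outside $A$ has $\ell\leq k$ and is thus a neighbor of one of $u_1,\dots,u_k$. By \eqref{eqforced}, the set $Z_-\cup\{b,u_k\}$ dominates all of $\mV_-$. Therefore $|Z_-|\geq\gamma-2$, and \eqref{eqgoal} follows.
\end{IEEEproof}

The theorem can be applied separately to the blocks of $\mG$, that is, to its bridges and maximal 2-connected subgraphs.

\begin{corollary}[Blockwise Criterion]\label{corblock}
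For each block $\mathcal B$ with a negative edge, compute $s_{\mathcal B}$ from the negative edges of $\mathcal B$ by \eqref{eqs}. Then $L$ is definite if and only if, for each such block, every set of $s_{\mathcal B}$ endpoints of its negative edges is passive in $\mG$.
\end{corollary}

\begin{IEEEproof}
Necessity is clear. The energy is a sum over blocks, and a nonconstant potential is nonconstant on some block. So if $L$ is not definite, the Laplacian of some block $\mathcal B$ is not definite, and $\mathcal B$ has a negative edge. By Theorem~\ref{thmmain} and Lemma~\ref{lempassive}, there is a nonconstant potential on $\mathcal B$ with nonpositive energy that is harmonic outside one of the stated sets. Give each node outside $\mathcal B$ the potential of the cut node through which it is attached to $\mathcal B$. No current flows on the other edges, so the set is not passive in $\mG$.
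\end{IEEEproof}

\begin{remark}
By Lemma~\ref{lempassive}, the criterion of \cite[Theorem 6(b)]{song} requires $\mV_-$ itself to be passive. Theorem~\ref{thmmain} requires this only of its subsets of size $s$. Likewise, statement (c) retains only a small-order part of the inequalities in \cite[Corollary 2]{song}. If no cycle contains two negative edges, then every $s_{\mathcal B}$ equals two. Corollary~\ref{corblock} then reduces to one test across each negative edge, which is the situation treated in \cite{zelazo,khong}.
\end{remark}

\begin{remark}
The gain is in the order of the conductances. Statement (b) ranges over many sets and is not meant to compete with a numerical factorization of a known matrix $L$. However, no enumeration is needed to locate a failure. Starting from any maximal independent set, the proof uses at most $N+1$ linear programs to produce a nonpassive set of at most $\min\{N-\gamma+2,\rho+1\}$ nodes. The second bound holds because such an independent set meets every component of $\mH$. The value of $\gamma$ need not be known.
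\end{remark}

\subsection{Optimality}
The domination number also gives a lower bound. It applies to conductances anywhere in the graph, including those that use nodes of $\mV_+$.

\begin{theorem}[Lower Bound]\label{thmlower}
Let $\mH$ be any graph without isolated nodes, with arbitrary negative weights on its edges. There is a signed graph with this weighted negative subgraph such that:
\begin{enumerate}
\item[(a)] the positive edges form a connected spanning subgraph;
\item[(b)] $i_-(L)=1$ and $i_0(L)=1$;
\item[(c)] every conductance of order at most $N-\gamma$ is positive.
\end{enumerate}
If $\mH$ is complete bipartite with at least two nodes on each side, then (c) can be achieved with $N-\gamma+1$ in place of $N-\gamma$.
\end{theorem}

\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{corollary}[Required Order]\label{corkappa}
For every negative subgraph $\mH$,
\[
 N-\gamma+1\leq\kappa(\mH)\leq N-\gamma+2 .
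\]
The lower value is attained by all chordal graphs. The upper value is attained by all complete bipartite graphs with at least two nodes on each side.
\end{corollary}

\begin{IEEEproof}
Combine Theorems~\ref{thmmain} and~\ref{thmlower} with Lemma~\ref{lemchordal}.
\end{IEEEproof}

Table~\ref{tab} lists some exact values. The third row shows that a saving of nearly one half is possible even for a connected negative subgraph. The last row shows a case in which the criterion of \cite{song} already has the least possible order.

\begin{table}[!h]
\renewcommand{\arraystretch}{1.3}
\caption{Largest order of conductance needed}
\label{tab}
\centering
\begin{tabular}{lcc}
\hline\hline
Negative subgraph & Order in \cite{song} & $\kappa(\mH)$\\
\hline
$r$ disjoint edges & $2r$ & $r+1$\\
Path on $N$ nodes & $N$ & $\lfloor 2N/3\rfloor+1$\\
$r$-node tree, a leaf added to each node & $2r$ & $r+1$\\
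$r$ disjoint triangles & $3r$ & $2r+1$\\
Star with $r$ edges & $r+1$ & $r+1$\\
\hline\hline
\end{tabular}
\end{table}

\section{Locating antagonism and negative eigenvalues}\label{secindef}
In \cite{song}, a negative conductance is interpreted as antagonism between two node sets. The small sets supplied by Theorem~\ref{thmmain} can be chosen so that every individual coupling agrees with this interpretation.

\begin{theorem}[Small Antagonistic Groups]\label{thmcamps}
Suppose that Assumption~\ref{ass} holds, $i_0(L)=1$ and $i_-(L)\geq1$. Then there are disjoint nonempty sets $A,B\subset\mV_-$ with $|A|+|B|\leq s$ whose Kron reduction is a complete graph on $A\cup B$, with positive weights inside $A$ and inside $B$, and negative weights between them. In particular, $\geff(A,B)<0$.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thmmain}, there is an inclusion-minimal nonpassive set $S\subseteq\mV_-$ with $2\leq|S|\leq s$. Let $M$ be the Laplacian of the Kron reduction onto $S$. By \eqref{eqschur}, $i_0(M)=1$.

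Fix $i\in S$ and take a sequential inclusion of $S$ ending at $i$. Its last conductance is $M_{ii}$, and all earlier ones are positive by minimality. Lemma~\ref{lempassive} gives $M_{ii}\leq0$ because $S$ is not passive, and $M_{ii}\neq0$ because $i_0(M)=1$. It also gives $i_-(M)=1$.

By the spectral theorem, $M=P-\tau\tau^\top$ with $P\succeq0$ and $\one^\top\tau=0$. Since $P_{ii}<\tau_i^2$ for all $i$, no $\tau_i$ vanishes, and
\[
 |P_{ij}|\leq\sqrt{P_{ii}P_{jj}}<|\tau_i\tau_j|.
\]
Thus the reduced weight $-M_{ij}$ has the sign of $\tau_i\tau_j$. Take $A=\{i:\tau_i>0\}$ and $B=\{i:\tau_i<0\}$. Finally, $\geff(A,B)$ is the sum of the reduced weights between $A$ and $B$.
\end{IEEEproof}

One small set also suffices to count all the negative eigenvalues.

\begin{theorem}[Laplacian Inertia on Few Nodes]\label{thminertia}
Let $m=i_-(L)+i_0(L)-1\geq1$. There is a set $S\subseteq\mV_-$ with
\[
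 |S|\leq\rho+m\leq|\mE_-|+m
\]
such that $L_{CC}\succ0$ for $C=\mV\setminus S$. The Kron reduction onto $S$ has the same numbers of negative and zero eigenvalues as $L$. Under Assumption~\ref{ass}, every sequential inclusion of $S$ has exactly $i_-(L)$ negative conductances.

For all integers $1\leq m\leq\rho$, there is a signed graph with these parameters and $|\mE_-|=\rho$ in which $L_{CC}\succ0$ implies $|\mV\setminus C|\geq\rho+m$.
\end{theorem}

\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{remark}
The two-block sign pattern in Theorem~\ref{thmcamps} parallels that of matrices whose principal minors are all negative \cite{nmatrix}. The new information is the bound on the size of the groups. As for Theorem~\ref{thminertia}, it is known that $i_-(L)\leq\rho$ \cite{bronski} and that the reduction onto all of $\mV_-$ retains the negative eigenvalues \cite{chen21}. That reduction has $\rho+c$ nodes. The theorem replaces $c$ by $\min\{c,m\}$.
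\end{remark}

\section{Application to power network stability}\label{secpower}
\subsection{Small-disturbance angle stability}
Consider the lossless structure-preserving model \cite{bergen}
\begin{equation}\label{eqswing}
 M_i\ddot\theta_i+D_i\dot\theta_i=P_i-\sum_{j}V_iV_jB_{ij}\sin(\theta_i-\theta_j),
\end{equation}
with angles measured from a reference bus. Here $D_i>0$, the inertia $M_i$ is positive at generators and zero at loads, the voltages $V_i$ are constant, and $\sum_iP_i=0$. At an equilibrium $\theta^e$, give each line the weight
\[
 w_{ij}=V_iV_jB_{ij}\cos(\theta_i^e-\theta_j^e).
\]
Lines with negative weight are called critical. We suppose that there is at least one and that the lines with nonzero weight form a connected graph.

By \cite[Theorem 8]{song}, the equilibrium is hyperbolic and locally asymptotically stable exactly when $L$ is definite. The proof of that theorem also shows that a hyperbolic equilibrium has $i_0(L)=1$, and that its type, the number of unstable eigenvalues, is $i_-(L)$.

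\begin{corollary}[Stability \& Small Bus Sets]
Let $r$ be the number of critical lines, and let $s\leq r+1$ be given by \eqref{eqs}.
\begin{enumerate}
\item[(a)] The equilibrium is hyperbolic and locally asymptotically stable if and only if all conductances of order at most $s$ among the ends of the critical lines are positive.
\item[(b)] Suppose it is hyperbolic of type $m\geq1$ and Assumption~\ref{ass} holds. Then two groups with at most $s$ buses in total are antagonistic as in Theorem~\ref{thmcamps}. Moreover, there is a set of at most $r+m$ buses whose sequential inclusions all have exactly $m$ negative conductances.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Apply Lemma~\ref{lempassive} and Theorems~\ref{thmmain}, \ref{thmcamps} and~\ref{thminertia} to $L$.
\end{IEEEproof}

\subsection{An illustrative example}
Take a ring of four buses with unit voltages, $B_{12}=B_{34}=6$, $B_{13}=2$ and $B_{24}=12$. With $P_1=P_3=-P_2=-P_4=3\sqrt3$, there is an equilibrium at $\theta_1^e=\theta_3^e=2\pi/3$, $\theta_2^e=\theta_4^e=0$. Its Laplacian is
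\[
 L=\begin{bmatrix}
 -1&3&-2&0\\
 3&9&0&-12\\
 -2&0&-1&3\\
 0&-12&3&9
 \end{bmatrix}.
\]
The critical lines are $(1,2)$ and $(3,4)$, so $N=4$, $\gamma=2$ and $s=3$. The equilibrium is unstable, yet every conductance of order two is positive. For the pairs $12$, $34$, $14$, $23$, $13$, $24$, the values are $1$, $1$, $2$, $2$, $2/7$, $6$.

Follow the proof of Theorem~\ref{thmmain} with $u_1=1$ and $u_2=3$. The chain adds bus 4 and then bus 2. We find $\mK(\{1,3,4\})=\{e_1\}$ and $Z=\{4\}$, so $\{1,2,3\}$ is not passive. Eliminating bus 4 gives the weights $w_{13}=2$, $w_{12}=-3$ and $w_{23}=-4$. The antagonistic groups are $\{1,3\}$ and $\{2\}$.

The ordering $1,3,2$ has conductances $2/7$ and $-7$. Since $L_{44}>0$, the equilibrium has type one, and this is read from $\rho+m=3$ buses.

\section{Conclusion and future direction}\label{secconc}
The order of effective conductance needed to decide Laplacian definiteness is $N-\gamma+1$ or $N-\gamma+2$ for every negative subgraph, and it is the former for chordal ones. With $r$ negative edges, a failure of definiteness is visible on $r+1$ nodes, and $m$ unstable modes of a hyperbolic equilibrium are visible on $r+m$ nodes.

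We have not determined which of the two values occurs for each nonchordal negative subgraph. Another open point concerns Theorem~\ref{thminertia}. Its bound is sharp in terms of $\rho$ and $m$, but it may admit a refinement for each individual negative subgraph, in the manner of Corollary~\ref{corkappa}.

\section*{Appendix}
\subsection*{A. Proofs in Section \ref{secback}}
\textit{Proof of Lemma \ref{lempassive}:}
Suppose that the conductances \eqref{eqchain} are defined. For $k=2,\dots,t$, let $\phi_k$ equal one at $i_k$, vanish at $i_1,\dots,i_{k-1}$, and be harmonic at all other nodes. Then $Q(\phi_k)=g_k$. For $j<k$, the vector $L\phi_j$ is supported on $\{i_1,\dots,i_j\}$, where $\phi_k$ vanishes. Hence $\phi_k^\top L\phi_j=0$.

Since $L_{CC}$ is nonsingular, restriction to $S$ identifies the potentials harmonic outside $S$ with $\mbR^S$, and it identifies $Q$ with the form of $L/L_{CC}$. The restrictions of $\one,\phi_2,\dots,\phi_t$ form a triangular basis of $\mbR^S$. In this basis the form is $\textup{diag}(0,g_2,\dots,g_t)$. This proves the congruence and (iii)$\Rightarrow$(i).

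The implication (ii)$\Rightarrow$(iii) is immediate. For (i)$\Rightarrow$(ii), let $C'=\mV\setminus(A\cup B)$. A nonzero null vector of $L_{C'C'}$, extended by zero, would be nonconstant, harmonic outside $S$ and of zero energy. So $L_{C'C'}$ is nonsingular. The potential defining $\geff(A,B)$ is nonconstant and harmonic outside $S$, and hence has positive energy. \hfill$\blacksquare$

\subsection*{B. Proofs in Section \ref{secdef}}
\textit{Proof of Theorem \ref{thmlower}:}
Suppose that $\mV_-$ is partitioned into $t=p+q$ nonempty classes $X_1,\dots,X_t$, with $p,q\geq1$, such that a negative edge joins $X_\alpha$ to $X_\beta$ whenever $\alpha\leq p<\beta$. We construct a graph satisfying (a) and (b) in which every set $S$ with $2\leq|S|<t$ is passive.

By Lemma~\ref{lempassive}, this proves both claims. For general $\mH$, take a minimum dominating set as $X_1$, the other nodes as singletons, and $p=1$. Then $t=N-\gamma+1$. For the complete bipartite graph, take all nodes as singletons. Then $\gamma=2$ and $t=N=N-\gamma+2$.

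\emph{1) Construction.} Define $u\in\mbR^t$ by $u_\alpha=q$ for $\alpha\leq p$ and $u_\alpha=-p$ otherwise, so that $\one^\top u=0$. Let $\nu_{\alpha\beta}$ be the total absolute weight of the negative edges between $X_\alpha$ and $X_\beta$. Choose $\eta>0$ such that $\eta pq\leq|w_{ij}|$ for every negative edge.

Add new nodes $h_1,\dots,h_t$. Join $h_\alpha$ to every node of $X_\alpha$ with a weight $K>0$ to be chosen later. For $\alpha<\beta$, join $h_\alpha$ to $h_\beta$ with weight
\[
 \nu_{\alpha\beta}+\eta\left(1/t+u_\alpha u_\beta\right).
\]
This is positive, because $u_\alpha u_\beta<0$ only when $\alpha\leq p<\beta$, and then $\nu_{\alpha\beta}\geq\eta pq$. Hence (a) holds, and the negative subgraph is as prescribed. We call $Y_\alpha=X_\alpha\cup\{h_\alpha\}$ a cluster.

\emph{2) Inertia.} A potential equal to $y_\alpha$ on each cluster $Y_\alpha$ has energy
\begin{align*}
 \widehat Q(y)&=\eta\sum_{\alpha<\beta}(1/t+u_\alpha u_\beta)(y_\alpha-y_\beta)^2\\
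 &=\eta\left(\|y\|^2-(\one^\top y)^2/t-(u^\top y)^2\right).
\end{align*}
This form has the eigenvalue $0$ on $\one$, the eigenvalue $\eta(1-\|u\|^2)<0$ on $u$, and the eigenvalue $\eta$ on their orthogonal complement. Also,
\begin{equation}\label{eqcluster}
 Q(e_{Y_\alpha})=\eta(1-1/t-u_\alpha^2)<0\quad\text{for all }\alpha.
\end{equation}

Describe a general potential by $y_\alpha=v_{h_\alpha}$ and $d_i=v_i-y_\alpha$ for $i\in X_\alpha$. Remove the constants by fixing $y_t=0$. Then
\[
 Q(v)=\widehat Q(y)+2y^\top Fd+d^\top(KI+F')d,
\]
where $F$ and $F'$ do not depend on $K$. For large $K$ the last block is positive definite. Its Schur complement tends to the restriction of $\widehat Q$ to $y_t=0$, which is nonsingular with one negative eigenvalue. So (b) holds for large $K$.

\emph{3) Small sets are passive.} A set $S$ with $2\leq|S|<t$ misses some cluster $Y_\alpha$. If $v$ is harmonic outside $S$, then $e_{Y_\alpha}^\top Lv=0$. Modulo constants, $Q$ is nondegenerate with exactly one negative direction. It is therefore positive definite on the $Q$-orthogonal complement of any vector of negative energy. By \eqref{eqcluster}, $Q(v)>0$ unless $v$ is constant. \hfill$\blacksquare$

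\subsection*{C. Proofs in Section \ref{secindef}}
The next proof selects at most one node from each negative component by a fixed point argument, in the spirit of the topological method for systems of representatives \cite{ah}. It also uses the familiar device of averaging squared coordinates for a form with nonpositive off-diagonal entries, as in \cite{kim}.

\textit{Proof of Theorem \ref{thminertia}:}
Call the $n-\rho$ connected components of $(\mV,\mE_-)$ cells. The nodes of $\mV_+$ are singleton cells.

\emph{1) A map to $\mbR^m$.} All edges between distinct cells are positive, and $\mG$ is connected. Hence $Q$ is positive definite, modulo constants, on the potentials that are constant on each cell. Extend this space to a maximal subspace $W\subset\mbR^n$ with the same property. Every maximal positive definite subspace of a quadratic form has dimension $i_+$. So $\dim W=i_+(L)+1=n-m$.

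Let $\Pi:\mbR^n\to\mbR^m$ be linear with kernel $W$, and put $\pi_i=\Pi e_i$. The $\pi_i$ sum to zero over each cell. Let $\Omega$ be the compact set of unit vectors $x$ that have a zero entry and satisfy $Q(x)\leq0$. It is disjoint from $W$, so there is $\mu>0$ with
\begin{equation}\label{eqmu}
 \|\Pi x\|\geq\mu\quad\text{for all }x\in\Omega.
\end{equation}

\emph{2) Candidate sets.} Fix $a\in\mbR^n$. For $\xi\in\mbR^m$, let $C(\xi)$ consist of the nodes $i$ that uniquely maximize $\xi^\top\pi_i+a_i$ within their cell. This set is independent and contains $\mV_+$. In particular, $C(\xi)\neq\mV$.

Ties in $m+1$ distinct cells would give $m+1$ equations
\[
 \xi^\top(\pi_i-\pi_j)=a_j-a_i
\]
on disjoint pairs $\{i,j\}$. These are solvable for $\xi\in\mbR^m$ only when $a$ lies in a proper subspace. Choose $a$ outside the finitely many such subspaces. Then
\begin{equation}\label{eqsize}
 |C(\xi)|\geq n-\rho-m\quad\text{for all }\xi.
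\end{equation}
Comparing the maximum over a cell with the average over that cell also gives
\begin{equation}\label{eqscore}
 \xi^\top\pi_i\geq-2\|a\|_\infty\quad\text{for all }i\in C(\xi).
\end{equation}

\emph{3) Some candidate is positive definite.} Suppose that $L_{CC}$ fails to be positive definite for every set $C$ of the form $C(\xi)$. As in Lemma~\ref{lemkey}, each such $C$ supports a nonnegative unit vector $x^C$ with $Q(x^C)\leq0$. The finitely many sets $O_C=\{\xi:C\subseteq C(\xi)\}$ are open and cover $\mbR^m$. Take a continuous partition of unity $\{\varphi_C\}$ subordinate to this cover, and define
\[
 x_i(\xi)=\Big(\sum_C\varphi_C(\xi)(x_i^C)^2\Big)^{1/2}.
\]
Then $x(\xi)$ is a nonnegative unit vector supported on $C(\xi)$, and it depends continuously on $\xi$. By the Cauchy--Schwarz inequality,
\[
 x_i(\xi)x_j(\xi)\geq\sum_C\varphi_C(\xi)x_i^Cx_j^C,
\]
with equality for $i=j$. Since $L_{ij}\leq0$ for distinct $i,j\in C(\xi)$, it follows that
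\[
 Q(x(\xi))\leq\sum_C\varphi_C(\xi)Q(x^C)\leq0 .
\]
So $x(\xi)\in\Omega$. By \eqref{eqmu} and \eqref{eqscore}, the continuous map $f(\xi)=\Pi x(\xi)$ satisfies
\[
 \|f(\xi)\|\geq\mu,\qquad \xi^\top f(\xi)\geq-2\sqrt n\,\|a\|_\infty .
\]
By Brouwer's theorem, the map $\xi\mapsto-Rf(\xi)/\|f(\xi)\|$ has a fixed point in the closed ball of radius $R$. At that point $\xi^\top f(\xi)\leq-R\mu$, which is a contradiction for large $R$.

Thus $L_{CC}\succ0$ for some candidate $C$. By \eqref{eqsize}, $S=\mV\setminus C$ is a subset of $\mV_-$ with at most $\rho+m$ nodes. The claims about its Kron reduction and its conductances follow from \eqref{eqschur} and Lemma~\ref{lempassive}.

\emph{4) Sharpness.} Write $\rho=q_1+\dots+q_m$ with all $q_j\geq1$. For each $j$, apply the construction of Appendix B to a negative star with $q_j$ edges. This gives a graph with one negative eigenvalue, a simple zero eigenvalue and $q_j+1$ clusters. Join the $m$ graphs in a path by bridges of small positive weight.

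Modulo constants, the resulting energy is the direct sum of the $m$ original forms and one positive square for each bridge. Hence $i_-(L)=m$ and $i_0(L)=1$. The strict inequalities \eqref{eqcluster} persist for small bridge weights. If $L_{CC}\succ0$, then $C$ contains no cluster, so $\mV\setminus C$ meets each of the $\rho+m$ disjoint clusters. \hfill$\blacksquare$

\end{document}
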